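# Hypergraph Sparsification for Broadcast Flows and Cardinality-Based Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order clustering replaces a graph by a hypergraph of motif instances, which can be far larger than the graph. The hypergraph capacity releasing diffusion of Ibrahim and Gleich moves mass through this hypergraph by *broadcast*: one node of a hyperedge sends the same amount to all the others. We ask how many hyperedges must be kept to preserve everything that broadcasts can route. For $n$ nodes, motifs of size $k$ and error $\varepsilon$, the answer is $\varepsilon^{-2}n\min(k,n/k)$, up to logarithmic factors. It peaks at $\varepsilon^{-2}n^{3/2}$, although nearly linearly many hyperedges preserve every motif cut. We obtain this from a classification of all cardinality-based submodular splitting functions $w$. At constant error, the optimal sparsifier size is $\tilde\Theta(n\min(\beta,n/k))$, where $\beta\ge1$ is the ratio between $w(1)$ and $w(k-1)$. We also show that every sum of nonnegative concave functions of cardinality has a sparsifier with $\tilde O(\varepsilon^{-2}n^{3/2})$ terms. This improves the previous bound of $\tilde O(\varepsilon^{-2}n^2)$ and is optimal up to logarithmic factors.

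## 1 Introduction

Flow-based methods for network analysis pay for every edge they store. A standard remedy is to keep a small, reweighted subset of the edges that supports nearly the same flows. For undirected graphs, nearly linearly many edges suffice [4].

The need is greater in higher-order analysis, where each instance of a motif becomes a hyperedge [5]. Here the meaning of a flow depends on how mass may cross a hyperedge. In the HG-CRD algorithm of Ibrahim and Gleich [12], a node that pushes through a hyperedge of size $k$ gives one unit to each of the other $k-1$ nodes. This rule is asymmetric. With one unit of capacity, a node can send $k-1$ units but receive only one.

Asymmetry is known to matter. Symmetric submodular cut functions have sparsifiers of nearly linear size [13], while directed graphs can need $\Omega(n^2)$ edges. A broadcast is asymmetric, yet it treats all nodes of the hyperedge alike. So we ask: *how many motif instances are needed to preserve the flows that broadcasts can route?*

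In this paper, we show that the answer lies strictly between the undirected and directed cases. A large hyperedge can imitate a directed edge, but only by using about $k$ nodes as one of its endpoints. Increasing $k$ improves the imitation and leaves room for fewer such endpoints. The two effects balance at $k=\sqrt n$. Our contributions are the following.

- We identify the cut function that governs broadcast flows (Section 3).
- For every cardinality-based submodular splitting function, we determine the worst-case sparsifier size at constant error, up to logarithmic factors. For broadcasts we also determine the dependence on the error (Section 4.3).
- We show that the worst case over the whole family is $\tilde\Theta(\varepsilon^{-2}n^{3/2})$. The upper bound is achieved in polynomial time. The lower bound holds for clique motifs, and extends to the number of bits in any data structure (Sections 4.3 and 4.5).

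## 2 Related Work

### 2.1 Hypergraph cut sparsification

Chen, Khanna and Nagda [7] showed that $O(\varepsilon^{-2}n\log n)$ hyperedges preserve all ordinary hypergraph cuts, and hence all motif cuts. Jambulapati, Lee, Liu and Sidford [13] obtained nearly linear size for all symmetric submodular functions. Khanna, Putterman and Sudan [17] did the same for monotone ones.

For general submodular functions, Kenneth and Krauthgamer [16] gave the first polynomial bound; see Bao et al. [3] for recent progress. Directed graphs belong to this class, so no theorem of that generality can go below $n^2$.

### 2.2 Cardinality-based splitting functions

Veldt, Benson and Kleinberg studied cut penalties that depend only on how many nodes of a hyperedge lie in a set [20]. Their augmented sparsifiers [21] shrink the gadget that represents each hyperedge, but keep a gadget for every hyperedge.

The closest result to ours is in [16]. It gives size $\tilde O(\varepsilon^{-2}\mu n)$, where the *spread* $\mu$ is the ratio of the largest to the smallest nontrivial penalty of a hyperedge. This yields $\tilde O(\varepsilon^{-2}nk)$ for broadcasts. For cardinality-based functions in general it yields $\tilde O(\varepsilon^{-2}n^2)$, which to our knowledge is the best earlier bound. That paper leaves open the optimal size for each family of splitting functions.

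### 2.3 Techniques that we build on

Repeated halving with a chaining argument is a standard route to sparsifiers, used for hypergraphs in [2, 14]. Our counting lemma combines Cunningham's notion of strength [10] with the contraction argument of Karger and Stein [15]. Sampling the nodes of a hyperedge appears in [16], where it replaces large hyperedges by small ones.

Our hard instances adapt the bipartite constructions for balanced directed graphs [6, 8]. They also use the blocks of size $\varepsilon^{-2}$ from Andoni et al. [1].

### 2.4 What is different here

We replace the spread by the ratio of just two values of the splitting function, and prove that this is the right parameter. We also prove a bound that *improves* as hyperedges grow, which is what brings the exponent below 2.

## 3 Flows, Cuts and Sparsifier Quality

Let $H=(V,\mathcal E)$ have $n\ge2$ nodes and $m$ hyperedges, each with at least two nodes. Parallel hyperedges are allowed. For a vector $x$ we write $x(S)=\sum_{v\in S}x_v$. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log(n/\varepsilon)$.

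**A splitting function** of size $k$ is a nonzero concave function $w:\{0,\dots,k\}\to\mathbb R_{\ge0}$ with $w(0)=w(k)=0$. Given one for each hyperedge, set
$$f_e(S)=w_e(|e\cap S|),\qquad F(S)=\sum_{e\in\mathcal E}f_e(S).$$
Concavity of $w_e$ is equivalent to submodularity of $f_e$.

**The skew** of $w$ is
$$\beta(w)=\max\left\{\frac{w(1)}{w(k-1)},\frac{w(k-1)}{w(1)}\right\}.$$
Concavity gives $1\le\beta(w)\le k-1$.

**An $\varepsilon$-sparsifier** is a vector $z\in\mathbb R_{\ge0}^{\mathcal E}$ with $|\sum_e z_ef_e(S)-F(S)|\le\varepsilon F(S)$ for all $S\subseteq V$. Its size is its number of nonzero entries. Throughout, $0<\varepsilon<1$.

**A broadcast flow** with capacities $c_e>0$ consists of amounts $y_{e,v}\ge0$ with $\sum_{v\in e}y_{e,v}\le c_e$. Node $v$ sends $y_{e,v}$ to each other node of $e$. The flow *routes* $b\in\mathbb R^V$ if the net amount leaving each node $v$ is $b_v$. This is the push rule of HG-CRD, with fractional amounts and with all capacity released. The *broadcast splitting function* is
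$$w(0)=0,\qquad w(t)=k-t\quad(1\le t\le k).$$
Its skew is $k-1$, the largest possible.

**Proposition 1.** *Give each hyperedge $c_e$ times the broadcast splitting function. A vector $b$ with $b(V)=0$ can be routed if and only if $b(S)\le F(S)$ for all $S$.*

So the capacities $z_ec_e$ of an $\varepsilon$-sparsifier route the same vectors as $H$, up to scaling by $1\pm\varepsilon$. They also preserve motif conductance. With unit capacities and motifs of size $k$, the motif cut of $S$ is $(F(S)+F(V\setminus S))/k$, and $v$ lies in $F(V\setminus\{v\})$ instances.

## 4 Sparsifiers via Repeated Halving

### 4.1 The high-level algorithm

Let $\xi_e$ be independent uniform signs. We call numbers $\tau_e\ge0$ *scores with failure probability $\pi$* if the following holds for every $\theta>0$ and every fixed $\mathcal E'\subseteq\{e:\tau_e\le\theta\}$. With probability at least $1-\pi$, all sets $S$ satisfy
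$$\Big|\sum_{e\in\mathcal E'}\xi_ef_e(S)\Big|\le\sqrt\theta\,F(S).\tag{1}$$

The algorithm repeats four steps until few hyperedges remain.

1. Compute scores for the current hypergraph.
2. Let $\mathcal E'$ be the hyperedges whose score is at most twice the average.
3. Draw signs on $\mathcal E'$. If most are positive, negate them all.
4. Delete the negative hyperedges and double the weights of the positive ones.

The main task is to find scores with a small sum.

### 4.2 Motivating example

Take $p=k-1$ disjoint *cores* $A_1,\dots,A_p$, each with $k-1$ nodes, and a large set $B$ of other nodes. Include the hyperedge $A_i\cup\{v\}$, with unit capacity, for each $i$ and each $v\in B$.

Suppose a sparsifier deletes $A_1\cup\{v\}$ exactly for $v\in Y$. Originally, each node of $Y$ could send $k-1$ units directly to $A_1$. Now this mass must be relayed by $B\setminus Y$. A relay can receive at most its weighted degree, and the sparsifier keeps that degree close to $p$. Hence $|Y|$ cannot be much larger than $|B\setminus Y|$.

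The same holds for every core, so a constant fraction of the hyperedges must stay. The cores fit among $n$ nodes until $k$ is about $\sqrt n$, where the example has about $n^{3/2}$ hyperedges.

### 4.3 Analysis

The following theorems show that this example is essentially the worst one. All proofs are in the supplementary material.

**Theorem 1.** *Suppose that every hyperedge has size at least $k$ and skew at most $\beta$. Then there is an $\varepsilon$-sparsifier of size*
$$O\big(\varepsilon^{-2}\,n\min(\beta,n/k)\,\log^7(n/\varepsilon)\big).$$

Different hyperedges may have different sizes, splitting functions and weights.

**Theorem 2.** *Let $F(S)=\sum_e w_e(|e\cap S|)$, where the $w_e$ are arbitrary nonnegative concave functions that need not vanish at $0$ or $|e|$. Then $F$ has an $\varepsilon$-sparsifier of size $O(\varepsilon^{-2}n^{3/2}\log^7(n/\varepsilon))$.*

**Theorem 3.** *Let $2\le k\le n/2$.*

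*(a) For every splitting function $w$ of size $k$, there is a hypergraph on $n$ nodes, using $w$ on every hyperedge, whose $\frac1{32}$-sparsifiers all have size $\Omega(n\min(\beta(w),n/k))$.*

*(b) If $k\ge3$ and $n^{-1/2}\le\varepsilon\le1/500$, there is a $k$-uniform hypergraph on $n$ nodes, using the broadcast function, whose $\varepsilon$-sparsifiers all have size $\Omega(\varepsilon^{-2}n\min(k,n/k))$.*

*Both are the $k$-clique hypergraphs of simple graphs. The same lower bounds apply to the number of bits in any encoding of their sub-hypergraphs from which all cut values can be recovered to the stated accuracy.*

### 4.4 Theoretical challenges

- **A small skew does not bound the spread.** A split with $j$ nodes on its smaller side can cost $j$ times as much as the cheapest split. However, such a split remains visible after sampling about a $1/j$ fraction of the nodes. The smaller node set saves a factor $j$ in the scores, and the two factors cancel (Lemma 2).
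- **Large hyperedges can be very skewed.** We arrange them in $O(n/k)$ groups, using cuts of a weighted motif adjacency matrix. For any set $S$ and any group, either $F(S)$ is large or every hyperedge of the group has its majority on the same side of $S$. In the second case only one end of each splitting function is used, so the skew is irrelevant (Lemma 3).

### 4.5 Running time and space

The sparsifiers of Theorems 1 and 2 can be found in randomized polynomial time when the $w_e$ are given as rational tables (Section 7.6). The construction is global and runs once, after which it serves every demand vector. For $k$-uniform input, the result lists $\tilde O(\varepsilon^{-2}\min(nk^2,n^2))$ node–hyperedge incidences.

## 5 Comparison with Earlier Bounds

The table gives sparsifier sizes at a small constant error, for $k\le n/2$.

| Splitting functions | Upper bound from [16] | This paper |
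|---|---|---|
| All cardinality-based | $\tilde O(n^2)$ | $\tilde\Theta(n^{3/2})$ |
| Broadcast, size $k$ | $\tilde O(nk)$ | $\tilde\Theta(n\min(k,n/k))$ |
| Any fixed $w$ of size $k$ | $\tilde O(n\cdot\text{spread})$ | $\tilde\Theta(n\min(\beta(w),n/k))$ |
| $\mathbb 1[0<t<k]+\min(t,(k-t)/\sqrt k)$ | $\tilde O(n\sqrt k)$ | $\tilde\Theta(n)$ |

The last function has skew at most 2. It is far from symmetric, since $w(\sqrt k)/w(k-\sqrt k)=\sqrt k/2$ when $k$ is a square. Thus asymmetry away from the two ends costs at most logarithmic factors.

## 6 Discussion

Broadcast flows can require polynomially more motif instances than motif cuts do, but never as many as directed cuts. Our results concern which flows are feasible. They make no claim about the sequence of pushes that HG-CRD performs on a sparsifier.

Three gaps remain. We have not optimized the logarithmic factors. The dependence on $\varepsilon$ is shown to be tight for broadcasts, but not for each individual splitting function. Finally, storing a hyperedge takes about $k\log n$ bits, so the optimal encoding length is not determined.

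## 7 Supplementary Material

Put $\Lambda=\lceil\log_2(4mn)\rceil$ and $d_e(S)=\min(|e\cap S|,|e\setminus S|)$. For weights $s_e>0$, let $\operatorname{cut}_s(S)$ be the total weight of the hyperedges with $d_e(S)>0$. We use Hoeffding's inequality in the form
$$\Pr\big(|\langle\xi,x\rangle|>\sqrt{2u}\,\|x\|_2\big)\le2e^{-u}.$$

For a splitting function of size $k$, the ratio $w(t)/t$ is nonincreasing and $w(t)/(k-t)$ is nondecreasing. Hence, for $0<t<k$ and $d=\min(t,k-t)$,
$$w(t)\le t\,w(1),\qquad w(t)\ge w(1)/2\ \text{ if }t\le k/2,\tag{2}$$
$$w(t)\ge\frac dk\max w,\qquad w(t)-w(t')\le w(t)\,\frac{|t-t'|}{d}\ \text{ for all }t'.\tag{3}$$
The mirror image of (2), obtained by replacing $w(t)$ with $w(k-t)$, also holds.

### 7.1 Proof of Proposition 1

Adding the same amount to all $y_{e,v}$ of a hyperedge changes no net outflow. So we may assume that $\sum_v y_{e,v}=c_e$. Let $\deg_v=\sum_{e\ni v}c_e$. The flow routes $b$ exactly when
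$$\sum_{e\ni v}|e|\,y_{e,v}=b_v+\deg_v\quad\text{for all }v.$$
This is a transportation problem in which $e$ supplies $|e|c_e$ to its nodes, and total supply equals total demand. It is feasible exactly when the demands are nonnegative and
$$b(S)+\deg(S)\le\sum_{e:\,e\cap S\ne\emptyset}|e|c_e\quad\text{for all }S.$$
This inequality is $b(S)\le F(S)$. The case $S=V\setminus\{v\}$ implies that the demand at $v$ is nonnegative. ∎

### 7.2 Counting patterns

The *pattern* of $S$ on a set $e$ is $S\cap e$ if $0<|S\cap e|<|e|$, and is *blank* otherwise.

**Lemma 1.** *Take a family of subsets $e$ of a set $R$, where $|R|\le n$, with weights $s_e>0$. There are numbers $r_e\ge0$ with $\sum_e s_er_e\le|R|$ and the following property. For every $\rho>0$ and integer $\alpha\ge0$, the sets $S$ with $\rho\operatorname{cut}_s(S)<\alpha+1$ produce at most $(2n)^{4\alpha}$ different lists of patterns on $\{e:r_e\le\rho\}$.*

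*Proof.* Subsets with at most one node are always blank, and we give them $r_e=0$. For $U\subseteq R$ with $|U|\ge2$, let
$$\kappa(U)=\min_{\mathcal P}\frac{\text{weight of the }e\subseteq U\text{ that meet at least two parts of }\mathcal P}{|\mathcal P|-1},$$
where $\mathcal P$ ranges over partitions of $U$ with at least two parts. Starting from $R$, recursively split each piece by a minimizing partition. If $e$ is first split at the piece $U$, then $\kappa(U)>0$, and we put $r_e=1/\kappa(U)$. Each piece contributes at most $|\mathcal P|-1$ to $\sum_e s_er_e$, so this sum is at most $|R|$.

Fix $\rho$. The maximal pieces with $\kappa(U)\ge1/\rho$ are disjoint. Every $e$ with $|e|\ge2$ and $r_e\le\rho$ lies in one of them. For such a piece, let $a_U$ be the integer part of $\rho$ times the weight of the $e\subseteq U$ that $S$ cuts. Then $\sum_Ua_U\le\alpha$, so there are at most $(n+1)^\alpha$ possible vectors $(a_U)$. If $a_U=0$, then $S$ does not split $U$, by the definition of $\kappa(U)$.

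It remains to show that at most $(2n)^{3a}$ sets $T\subseteq U$ have $a_U=a\ge1$. This is clear if $|U|\le a+2$. Otherwise, start with the partition of $U$ into singletons. While there are $p>a+2$ parts, choose a crossing $e\subseteq U$ with probability proportional to $s_e$, and merge two parts that it meets.

The crossing weight is at least $(p-1)/\rho$, so $T$ cuts the chosen $e$ with probability at most $(a+1)/(p-1)$. Hence $T$ is a union of final parts with probability at least
$$\prod_{p=a+3}^{|U|}\Big(1-\frac{a+1}{p-1}\Big)=\binom{|U|-1}{a+1}^{-1}\ge n^{-(a+1)}.$$
There are $2^{a+2}$ unions of final parts. So the number of such $T$ is at most $2^{a+2}n^{a+1}\le(2n)^{3a}$. ∎

### 7.3 Scores from node samples

Given weights $s_e>0$, call a set $S$ *$\gamma$-tame* if
$$f_e(S)\le s_e\,d_e(S)\ \text{ for all }e,\qquad\text{and}\qquad\operatorname{cut}_s(S)\le\gamma F(S).$$

**Lemma 2.** *Take a hypergraph with at most $m$ hyperedges, weights $s_e>0$, and $1\le\gamma\le n$. If (1) is required only for $\gamma$-tame sets, then there are scores with sum $O(\gamma n\Lambda^7)$ and failure probability $1/(mn)$.*

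*Proof.* **Step 1: the scores.** Let $J=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, so $|J|\le\Lambda$. For $j\in J$, a *level-$j$ sample* $R$ contains each node independently with probability $1/j$. Let $r_e(R)$ be the numbers that Lemma 1 assigns to the sets $e\cap R$ with weights $s_e$. Put $r_{e,j}=2\,\mathbb E\,r_e(R)$. By Lemma 1 and Markov's inequality,
$$\sum_e s_er_{e,j}=O(n/j),\qquad\Pr\big(r_e(R)\le r_{e,j}\big)\ge\tfrac14.\tag{4}$$
We use no other property of the $r_{e,j}$. For a large absolute constant $K$, define
$$\tau_e=K\gamma\Lambda^6\sum_{j\in J}j\,s_e\,r_{e,j}.$$
These numbers sum to $O(\gamma n\Lambda^7)$.

Fix $\theta$ and $\mathcal E'$, and put $\lambda=\theta/(K\gamma\Lambda^6)$. For each integer $i$, let
$$\mathcal E_i=\{e\in\mathcal E':2^i\le s_e<2^{i+1}\},\qquad F_i=\sum_{e\in\mathcal E_i}f_e,\qquad\rho_{ij}=\frac{\lambda}{j2^i}.$$
Then $r_{e,j}\le\rho_{ij}$ for all $e\in\mathcal E_i$.

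**Step 2: accurate samples.** Let $\mathbf R$ consist of $10\Lambda$ independent samples at each level, drawn independently of the signs. It is used only in the analysis. Call $\mathbf R$ *accurate for $S$* if two conditions hold for all $e\in\mathcal E'$ and $j\in J$:

- (A) Some level-$j$ sample $R$ has $r_e(R)\le r_{e,j}$.
- (B) Every level-$j$ sample $R$ and every $T\in\{e,\ e\cap S,\ e\setminus S\}$ satisfy $\big|\sqrt{j|T\cap R|}-\sqrt{|T|}\big|\le2\sqrt{j\Lambda}$.

For a binomial variable $Z$ with mean $\nu$, the Chernoff bound gives $\Pr(|\sqrt Z-\sqrt\nu|>a)\le2e^{-a^2}$, because $x\ln(x/\nu)-x+\nu\ge(\sqrt x-\sqrt\nu)^2$. So for each fixed $S$, accuracy fails with probability at most
$$m\Lambda(3/4)^{10\Lambda}+60m\Lambda^2e^{-4\Lambda}<\tfrac12.$$
Accuracy for any set implies accuracy for $\emptyset$.

**Step 3: approximations.** Fix $\mathbf R$, and consider only sets for which it is accurate. The *$(i,j)$-record* of $S$ lists the pattern of $S$ on $e\cap R$, for every level-$j$ sample $R$ and every $e\in\mathcal E_i$ with $r_e(R)\le\rho_{ij}$. For $e\in\mathcal E_i$, define
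$$g_{e,j}(S)=\min\{f_e(S'):\ \mathbf R\text{ is accurate for }S',\text{ and }S',S\text{ have the same }(i,j)\text{-record}\}.$$
For $j=2\max J$, put $g_{e,j}=0$.

Clearly $0\le g_{e,j}(S)\le f_e(S)$. An entirely blank record gives $g_{e,j}(S)=0$, by taking $S'=\emptyset$. Level-1 samples equal $V$, so (A) gives $g_{e,1}(S)=f_e(S)$.

We claim that every tame $S$ satisfies
$$\big(f_e(S)-g_{e,j}(S)\big)^2\le144\,j\Lambda\,s_ef_e(S).\tag{5}$$
Let $\zeta=4\sqrt{j\Lambda}$ and $d=d_e(S)$. If $d\le\zeta^2$, the left side is at most $f_e(S)^2\le\zeta^2s_ef_e(S)$. This case includes $j=2\max J$.

If $d>\zeta^2$, take the sample $R$ given by (A). By (B), both sides of $e$ meet $R$, so the recorded pattern is not blank. The minimizing $S'$ therefore agrees with $S$ on $e\cap R$. Let $T$ be the smaller side of $e$ under $S$, and let $T'$ be the corresponding side under $S'$. Applying (B) to both sets gives $|\sqrt{|T|}-\sqrt{|T'|}|\le\zeta$. Thus
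$$\big||T|-|T'|\big|\le2\zeta\sqrt d+\zeta^2\le3\zeta\sqrt d.$$
By (3), the left side of (5) is at most $9\zeta^2f_e(S)^2/d\le9\zeta^2s_ef_e(S)$. This proves the claim.

Let $\Delta_{ij}(S)$ be the vector $(g_{e,j}(S)-g_{e,2j}(S))_{e\in\mathcal E_i}$. Summing these vectors over $j\in J$ gives $(f_e(S))_{e\in\mathcal E_i}$. Both approximations lie below $f_e(S)$, so for tame $S$, inequality (5) gives
$$\|\Delta_{ij}(S)\|_2^2\le576\,\Lambda\,j2^iF_i(S)=576\,\Lambda\lambda F_i(S)/\rho_{ij}.\tag{6}$$

**Step 4: the union bound.** Put $\alpha_{ij}(S)=\lfloor\rho_{ij}\operatorname{cut}_s(S)\rfloor$. Restricting hyperedges to a sample cannot increase $\operatorname{cut}_s(S)$. Also, $\Delta_{ij}(S)$ is determined by two records, and $\rho_{i,2j}\le\rho_{ij}$. By Lemma 1, the sets with $\alpha_{ij}(S)=\alpha$ therefore produce at most
$$(2n)^{4\alpha\cdot20\Lambda}\le e^{80\alpha\Lambda^2}$$
vectors $\Delta_{ij}(S)$. If $\alpha=0$, the records are blank and the vector is zero.

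Call $(\xi,\mathbf R)$ *good* if, for all $i$, $j$ and $S$ under consideration,
$$|\langle\xi,\Delta_{ij}(S)\rangle|\le14\Lambda\sqrt{\alpha_{ij}(S)}\,\|\Delta_{ij}(S)\|_2.\tag{7}$$
At most $m$ classes $\mathcal E_i$ are nonempty. For each $\mathbf R$, Hoeffding's inequality with $u=98\alpha\Lambda^2$ shows that the pair is bad with probability at most
$$m\Lambda\sum_{\alpha\ge1}2e^{-18\alpha\Lambda^2}\le\frac1{4mn}.$$
By Markov's inequality, with probability at least $1-1/(mn)$ the signs satisfy $\Pr_{\mathbf R}((\xi,\mathbf R)\text{ is good})\ge3/4$. Fix such signs.

**Step 5: summing up.** Let $S$ be any tame set. By Steps 2 and 4, some $\mathbf R$ is both good and accurate for $S$. Combining (6), (7) and $\operatorname{cut}_s(S)\le\gamma F(S)$, and summing over $j$, gives
$$\Big|\sum_{e\in\mathcal E'}\xi_ef_e(S)\Big|\le336\,\Lambda^{5/2}\sqrt{\lambda\gamma F(S)}\ \sum_i\sqrt{F_i(S)}.$$

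If all $F_i(S)$ vanish, we are done. Otherwise, let $i^*$ be the largest index with $F_{i^*}(S)>0$. Then $2^{i^*}\le\operatorname{cut}_s(S)\le nF(S)$, and tameness gives
$$F_i(S)\le mn2^i\le2^{2\Lambda+i-i^*}F(S).$$
The indices $i\le i^*-2\Lambda$ therefore contribute at most $4\sqrt{F(S)}$ to the last sum. The other $2\Lambda$ indices contribute at most $\sqrt{2\Lambda F(S)}$, by Cauchy–Schwarz. The total error is
$$O\big(\Lambda^3\sqrt{\lambda\gamma}\big)F(S)=O\big(\sqrt{\theta/K}\big)F(S),$$
which gives (1) when $K$ is large. ∎

### 7.4 Scores for large hyperedges

**Lemma 3.** *If every hyperedge has size at least $k\ge2$, there are scores with sum $O(n^2\Lambda^7/k)$ and failure probability $3/m$.*

*Proof.* Let $W_e=\max w_e$, and define
$$q_e(S)=\frac{|e\cap S|\,|e\setminus S|}{|e|^2},\qquad Q(S)=\sum_eW_e\,q_e(S).$$
Then $Q$ is the cut function of a weighted graph, and $Q\le F$ by (3).

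**The tree.** Put $h=\lceil k/4\rceil$. Say that $S\subseteq V$ *divides* $U$ if $|U\cap S|\ge h$ and $|U\setminus S|\ge h$. We build a binary tree of pieces with root $V$.

If a piece has $|U|\ge2h$, choose a set $S_U\subseteq V$ that divides $U$ and minimizes $Q$ among such sets, to within a factor $\chi$. The children of $U$ are $U\cap S_U$ and $U\setminus S_U$. We take $\chi=1$ for existence and $\chi=O(\log n)$ for the algorithm. Every leaf has at least $h$ nodes, so there are fewer than $n/h\le4n/k$ internal pieces.

For an internal piece $U$, let $L(U)$ be the maximum of $Q(S_{U'})$ over pieces $U'\supseteq U$. A set that divides $U$ also divides every such $U'$. Therefore
$$S\text{ divides }U\quad\Longrightarrow\quad L(U)\le\chi F(S).\tag{8}$$

**The groups.** Let $U(e)$ be the smallest piece that contains at least three quarters of $e$. It is internal, because a leaf has at most $2h-1<3k/4$ nodes. Let $\mathcal E_U=\{e:U(e)=U\}$, and let $F_U$ be the sum of $f_e$ over this group.

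Partition $V$ into the two children of $U(e)$ and the siblings of the pieces on the path from $U(e)$ to the root. Each cell contains less than three quarters of $e$. So two independent uniform nodes of $e$ lie in different cells with probability at least $1/4$. When they do, some $S_U$ with $U\supseteq U(e)$ separates them. Hence
$$\sum_{U\supseteq U(e)}2q_e(S_U)\ge\tfrac14.$$
In particular, $L(U(e))>0$. Since $Q(S_U)\le L(U(e))$ for each term of this sum,
$$\sum_e\frac{W_e}{L(U(e))}\le8\sum_{U:\,Q(S_U)>0}\ \sum_e\frac{W_e\,q_e(S_U)}{Q(S_U)}\le\frac{32n}k.\tag{9}$$

**The scores.** Apply Lemma 2 twice to each group, with $\gamma=2$. Use $s_e=w_e(1)$ the first time and $s_e=w_e(|e|-1)$ the second time. Call the results $\tau_e^+$ and $\tau_e^-$, and set
$$\tau_e=\tau_e^++\tau_e^-+\frac{2\chi n\Lambda\,W_e}{L(U(e))}.$$
By (9) and the bound on the number of groups, these sum to $O(n^2\Lambda^7/k)$. Fix $\theta$ and $\mathcal E'$. There are fewer than $2n$ applications of Lemma 2, so all of them succeed with probability at least $1-2/m$.

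**Case 1: $S$ does not divide $U$.** Suppose that $|U\cap S|\le h-1<k/4$. Every $e\in\mathcal E_U$ then has
$$|e\cap S|\le|U\cap S|+|e\setminus U|<|e|/2.$$
By (2), the set $S$ is 2-tame for $\mathcal E_U$ with weights $w_e(1)$. If instead $|U\setminus S|\le h-1$, it is 2-tame with weights $w_e(|e|-1)$. Either way, the signed sum over $\mathcal E'\cap\mathcal E_U$ is at most $\sqrt\theta F_U(S)$ in absolute value. Together, these groups contribute at most $\sqrt\theta F(S)$.

**Case 2: $S$ divides $U$.** Consider together all $e\in\mathcal E'$ for which $S$ divides $U(e)$. By (8), each has
$$f_e(S)\le W_e\le\frac{\theta F(S)}{2n\Lambda}.$$
The sum of their squares is thus at most $\theta F(S)^2/(2n\Lambda)$. By Hoeffding's inequality, their signed sum exceeds $\sqrt\theta F(S)$ in absolute value with probability at most $2e^{-n\Lambda}$. A union bound over all $S$ gives failure probability $2^{n+1}e^{-n\Lambda}\le1/m$.

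The total error is at most $2\sqrt\theta F(S)$. Multiplying all scores by 4 gives (1). ∎

### 7.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We may assume that $\beta\le n$ and $k\ge2$. Take $s_e=\max(w_e(1),w_e(|e|-1))$. By (2) and its mirror image, $f_e(S)\le s_ed_e(S)$. By concavity, a cut hyperedge has
$$f_e(S)\ge\min\big(w_e(1),w_e(|e|-1)\big)\ge s_e/\beta.$$
So every set is $\beta$-tame. The better of Lemmas 2 and 3 now gives scores with failure probability $O(1/m)$ and sum at most
$$N(m)=C\,n\min(\beta,n/k)\log^7(mn),$$
where $C$ is an absolute constant.

Run the algorithm of Section 4.1 until at most
$$M=C'\varepsilon^{-2}n\min(\beta,n/k)\log^7(n/\varepsilon)$$
hyperedges remain. Reweighting changes neither sizes nor skews. A round that starts with $m$ hyperedges deletes at least $m/4$ of them. If it succeeds, it changes every cut value by a relative amount of at most $\sqrt{2N(m)/m}$.

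Number the rounds backwards, starting from $t=0$. Round $t$ begins with at least $(4/3)^tM$ hyperedges, and $N(m)/m$ is decreasing in this range. So the relative errors sum to at most
$$\sqrt{2N(M)/M}\ \sum_{t\ge0}(1+t)^{7/2}(3/4)^{t/2}.$$
This is at most $\varepsilon/2$ when $C'$ is a large constant, so the compounded error is at most $\varepsilon$. The failure probabilities sum to $O(1/M)$. ∎

*Proof of Theorem 2.* Put $a_e=w_e(0)/|e|$ and $a'_e=w_e(|e|)/|e|$. Split $f_e(S)$ into the linear part $a_e|e\setminus S|+a'_e|e\cap S|$ and a remainder. The remainder is zero or is given by a splitting function. Scores for nonnegative parts add up to scores for their sum, so we treat the parts separately.

Remainders of size at most $\sqrt n$ have skew at most $\sqrt n$. The other remainders are covered by Lemma 3. As in the previous proof, both families have scores with sum $O(n^{3/2}\Lambda^7)$.

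For the linear parts, let $D_v=\sum_{e\ni v}a_e$ and $D'_v=\sum_{e\ni v}a'_e$. Reading $0/0$ as $0$, use the scores
$$2\Lambda\sum_{v\in e}\big(a_e/D_v+a'_e/D'_v\big),$$
which sum to at most $4n\Lambda$. Hoeffding's inequality gives
$$\Big|\sum_{e\in\mathcal E',\,e\ni v}\xi_ea_e\Big|\le\sqrt\theta\,D_v$$
for all $v$, and likewise for $a'$, except with probability $4ne^{-\Lambda}\le1/m$. Sum the first bound over $v\notin S$ and the second over $v\in S$. This proves (1) for the linear parts. The halving argument then applies unchanged. ∎

### 7.6 Computing the scores

Three steps need an efficient implementation.

1. **The partitions in Lemma 1.** The weight of the hyperedges contained in a set is a supermodular function of that set. So minimizing the crossing weight minus $\kappa(|\mathcal P|-1)$ over partitions is a Dilworth truncation, which takes polynomial time [19, Chapter 48]. Newton's method in $\kappa$ then finds the minimum ratio.

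2. **The numbers $r_{e,j}$.** Use twice the empirical mean of $r_e(R)$ over $O(\Lambda)$ samples. This is at least as large as half of the sampled values. With probability $1-(mn)^{-2}$, simultaneously for all $e$ and $j$, more than half of the sampled values are at least the lower quartile of $r_e(R)$, and the mean of $|R|$ is $O(n/j)$. Then (4) holds.

3. **The sets $S_U$.** Räcke [18] constructs, in polynomial time, a distribution on polynomially many weighted trees with leaf set $V$. For each $S$, the cheapest tree cut separating $S$ from $V\setminus S$ costs at least $Q(S)$ in every tree, and at most $O(\log n)Q(S)$ on average. Dynamic programming on each tree, keeping track of $|S\cap U|$, gives $\chi=O(\log n)$.

### 7.7 Proof of Theorem 3

For $\delta\in\mathbb R^{\mathcal E}$, write $F_\delta=\sum_e\delta_ef_e$. Call $H$ *$\eta$-rigid* if every $\delta$ with $|F_\delta|\le\eta F$ on all sets has at most $m/4$ entries of absolute value at least 1.

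Suppose that $H$ is $2\varepsilon$-rigid. Taking $\delta=z-\mathbf 1$ shows that every $\varepsilon$-sparsifier keeps at least $3m/4$ hyperedges.

Next, suppose that two sub-hypergraphs $z,z'\in\{0,1\}^{\mathcal E}$ have the same encoding. Then $|F_z-F_{z'}|\le2\varepsilon F$, so they differ in at most $m/4$ entries. A Hamming ball of this radius has at most $2^{0.82m}$ points. Hence there are at least $2^{0.18m}$ encodings. It therefore suffices to build large rigid hypergraphs.

In both constructions we take disjoint cores $A_1,\dots,A_p$ and a disjoint set $B$. For $Y\subseteq B$ and $1\le i\le p$, define
$$S_0(Y)=A_1\cup\dots\cup A_p\cup Y,\qquad S_i(Y)=S_0(Y)\setminus A_i.$$
Only the hyperedges containing $A_i$ distinguish these two sets. Let $\delta_i$ be the restriction of $\delta$ to those hyperedges.

**Part (a).** By scaling, and complementing all sets if necessary, assume that $w(k-1)=1$ and $w(1)=\beta$. Take $p=\min(\lfloor\beta\rfloor,\lfloor n/(2k)\rfloor)$ cores of size $k-1$, and let $B$ be the remaining nodes. The hyperedges are $A_i\cup\{v\}$ for $v\in B$. Their number is $p|B|=\Omega(n\min(\beta,n/k))$.

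We have
$$F(S_0(Y))=p|B\setminus Y|,\qquad F(S_i(Y))=\beta|Y|+(p-1)|B\setminus Y|,$$
and both are at most $\beta|B|$. If $|F_\delta|\le\eta F$, then subtracting the values of $F_\delta$ on these two sets gives
$$|\beta\,\delta_i(Y)-\delta_i(B\setminus Y)|\le2\eta\beta|B|.$$
Take $Y$ to be the positive entries of $\delta_i$, and then the negative entries. This yields $\|\delta_i\|_1\le4\eta|B|$ for every $i$. So $H$ is $\frac1{16}$-rigid.

**Part (b).** Let $\ell=\lfloor(500\varepsilon)^{-2}\rfloor$, so that $1\le\ell\le n/4$. Take $p=\min(k,\lfloor n/(2k)\rfloor)$ cores of size $k-2$. Let $\Gamma$ be the edge set of $\lfloor n/(4\ell)\rfloor$ disjoint copies of $K_{\ell,\ell}$, with node set $B$. Any unused nodes are isolated. The hyperedges are $A_i\cup\{u,v\}$ for $uv\in\Gamma$. Their number is
$$p|\Gamma|\ge pn\ell/8=\Omega\big(\varepsilon^{-2}n\min(k,n/k)\big).$$

Here $F(S_0(Y))\le2k|\Gamma|$ and $F(S_i(Y))\le3k|\Gamma|$. In passing from $S_0(Y)$ to $S_i(Y)$, the cost of $A_i\cup\{u,v\}$ changes by $-2$ if $u,v\notin Y$, and by $k-2$ otherwise. Write $\Gamma[Z]$ for the edges inside $Z$. If $|F_\delta|\le\eta F$, then
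$$\big|(k-2)\,\delta_i(\Gamma)-k\,\delta_i(\Gamma[B\setminus Y])\big|\le5\eta k|\Gamma|.$$
Comparing this with the case $Y=B$ gives $|\delta_i(\Gamma[Z])|\le10\eta|\Gamma|$ for all $Z\subseteq B$.

Put signs $x_u$ on the left nodes of $\Gamma$ and signs $x'_v$ on the right nodes. The sum $\sum_{uv\in\Gamma}\delta_{i,uv}x_ux'_v$ is a signed combination of four values $\delta_i(\Gamma[Z])$. It is therefore at most $40\eta|\Gamma|$.

Choose $x'$ at random, and then choose $x$ to maximize the sum. Khintchine's inequality, $\mathbb E|\langle a,x'\rangle|\ge\|a\|_2/\sqrt2$ [11], gives
$$\sum_{u\text{ left}}\big\|(\delta_{i,uv})_v\big\|_2\le40\sqrt2\,\eta|\Gamma|.$$
Each row has $\ell$ entries. If $t$ of them have absolute value at least 1, its norm is at least $\sqrt t\ge t/\sqrt\ell$. So $\delta_i$ has at most $40\sqrt2\,\eta\sqrt\ell\,|\Gamma|$ such entries. For $\eta=2\varepsilon$ we have $\eta\sqrt\ell\le1/250$, and this count is less than $|\Gamma|/4$. Hence $H$ is $2\varepsilon$-rigid.

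**Realization by motifs.** Make each core a clique, and join it completely to $B$. Add no edges between different cores. Inside $B$, use no edges in part (a) and the bipartite graph $\Gamma$ in part (b). The $k$-cliques of this graph are exactly the hyperedges above. ∎

## References

[1] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS, 2016.

[2] N. Bansal, O. Svensson, L. Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. FOCS, 2019.

[3] Z. Bao, D. Cai, X. Chen, Y. He, C. Zhang. Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777, 2026.

[4] A. Benczúr, D. Karger. Approximating s-t minimum cuts in Õ(n²) time. STOC, 1996.

[5] A. Benson, D. Gleich, J. Leskovec. Higher-order organization of complex networks. Science, 2016.

[6] R. Cen, Y. Cheng, D. Panigrahi, K. Sun. Sparsification of directed graphs via cut balance. ICALP, 2021.

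[7] Y. Chen, S. Khanna, A. Nagda. Near-linear size hypergraph cut sparsifiers. FOCS, 2020.

[8] Y. Cheng, M. Li, H. Lin, Z.-Y. Tai, D. Woodruff, J. Zhang. Tight lower bounds for directed cut sparsification and distributed min-cut. PODS, 2024.

[9] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013. (For the Chernoff and Hoeffding bounds.)

[10] W. Cunningham. Optimal attack and reinforcement of a network. JACM, 1985.

[11] U. Haagerup. The best constants in the Khintchine inequality. Studia Mathematica, 1981.

[12] R. Ibrahim, D. Gleich. Local hypergraph clustering using capacity releasing diffusion. arXiv:2003.04213, 2020.

[13] A. Jambulapati, J. Lee, Y. Liu, A. Sidford. Sparsifying sums of norms. FOCS, 2023.

[14] M. Kapralov, R. Krauthgamer, J. Tardos, Y. Yoshida. Spectral hypergraph sparsifiers of nearly linear size. FOCS, 2021.

[15] D. Karger, C. Stein. A new approach to the minimum cut problem. JACM, 1996.

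[16] Y. Kenneth, R. Krauthgamer. Cut sparsification and succinct representation of submodular hypergraphs. ICALP, 2024. arXiv:2307.09110.

[17] S. Khanna, A. Putterman, M. Sudan. Almost-tight bounds on preserving cuts in classes of submodular hypergraphs. ICALP, 2024.

[18] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC, 2008.

[19] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[20] N. Veldt, A. Benson, J. Kleinberg. Hypergraph cuts with general splitting functions. SIAM Review, 2022.

[21] A. Benson, J. Kleinberg, N. Veldt. Augmented sparsifiers for generalized hypergraph cuts with applications to decomposable submodular function minimization. arXiv:2007.08075, 2020.
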